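# Neural Collaborative Filtering Bandits: The Trade-off between Regret, Generalization and Group Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neural Collaborative Filtering Bandits, $n$ users form groups that change with the item, and each round offers $k$ independent items. Ban et al. (2022) state three guarantees for this problem: regret $O(\sqrt{nT\log T})$, user models that generalize at the matching rate, and exact recovery of the groups. We determine how far these goals can be met together. For a given regret budget, we find the optimal generalization error and the optimal probability of reporting a wrong group, in the worst case over finite reward classes. The lower bounds apply to every algorithm, and a new algorithm matches both up to universal constants.

With two arms, regret plus $T$ times the generalization error has order exactly $\sqrt{nT\log T}$, so the logarithm cannot be removed. With $k\ge3$ arms it has order $T^{(2k-2)/(3k-2)}$, so the stated guarantees are incompatible. We also find the regret budget below which item-dependent groups stop helping generalization.

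## 1. Introduction

A recommender system must serve its users well while learning what they like. Clustering of bandits supports both aims by sharing feedback among similar users. Neural Collaborative Filtering Bandits (NCFB), introduced by Ban et al. (2022), allow non-linear rewards and *relative groups*, meaning that each item partitions the users in its own way.

The analysis of their algorithm, Meta-Ban, links three statements. Their Lemma 6.3 bounds the error of a user's model on a fresh item. Their Lemma 6.4 deduces that the relative groups are eventually recovered. Their Theorem 5.3 sums the errors to bound the regret. The first step treats played items as samples from the item distribution. A learner with small regret, however, seldom plays an item that the user dislikes.

Such items are still played occasionally. If a fraction $p$ of the items is disliked, then with probability $p^k$ nothing else is offered. Other users may also supply the missing feedback. But the members of a relative group share the same opinion of the item, so they may all be avoiding it. This paper measures the combined effect. Our contributions are as follows.

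1. **Problem.** We ask for the best generalization error and group error attainable in NCFB under a regret budget.
2. **Lower bounds.** We bound both errors for all algorithms, in terms of the budget, horizon, class size, gap, and numbers of users, arms and groups. Each hard reward function is a single ReLU neuron.
3. **Algorithm.** We give an algorithm, Tail-Ban, that attains both bounds at once. It knows neither the groups, nor their number, nor the item distribution.
4. **Consequences.** The joint regret and generalization rate stated for Meta-Ban is optimal for $k=2$ and unattainable for $k\ge3$. Its group guarantee is incompatible with its regret bound for every $k\ge2$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the results, and Section 6 the main lemmas. The Appendix proves all lemmas.

## 2. Related Work

**Clustering of bandits.** Gentile et al. (2014) study fixed clusters of linear bandits. Gentile et al. (2017) let the clusters depend on the item. Their analysis sums reciprocal group sizes, a device we reuse. Ma et al. (2026) consider i.i.d. arms with Lipschitz rewards and recover item-independent clusters after uniform exploration. Like them, we use empirical ranks and the density of the best of $k$ draws.

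**Neural bandits.** Zhou et al. (2020) analyze a single neural bandit. Ban et al. (2022) introduce NCFB, and Ban et al. (2024) state a regret bound in which the number of groups replaces $n$. For general reward classes, inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) gives square-root regret, and it forms our first phase. Foster et al. (2020) prove regret lower bounds using rare disagreements between hypotheses. Our second hard family follows that idea.

**Regret versus inference.** Erraqabi et al. (2017) and Simchi-Levi and Wang (2023) study this conflict for a fixed set of arms. The closest result to ours is by Li et al. (2024). For two treatments and finitely many contexts, they show that regret times mean squared error has the order of the number of contexts. Duan et al. (2024) show that covariate diversity removes the conflict in sparse linear models. A recent preprint (arXiv:2612.06557) treats linear functionals of the reward function. To our knowledge, the frontier has not been determined for i.i.d. arms from an arbitrary distribution, for item-dependent sharing, or for the recovery of relative groups.

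## 3. Neural Collaborative Filtering Bandits under a Regret Budget

Let $N=[n]$ be the set of users. In round $t\in[T]$, a uniform user $u_t$ arrives with a slate of $k\ge2$ arms $x_{t,1},\dots,x_{t,k}$. The arms are drawn i.i.d. from a distribution $\mathcal D$, and all these draws are independent of each other and of the past. This is the special case of Assumption 5.1 of Ban et al. (2022) in which users share an item distribution, so our lower bounds apply to their model.

**Reward function.** The learner plays an arm $x_t$ from the slate. It receives a reward $r_t\in[0,1]$ whose law depends only on $(u_t,x_t)$ and whose mean is $h_{u_t}(x_t)$. Each $h_u$ lies in a known class $\mathcal F_u$ of at most $2^B$ functions with values in $[0,1]$, where $B\ge1$ is an integer. Networks described by $B$ bits are an example.

**Definition 3.1 (Relative group).** The group of user $u$ at item $x$ is $\mathcal N_u(x)=\{v:h_v(x)=h_u(x)\}$.

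**Definition 3.2 (Instance).** An instance with parameters $q\le n$ and $\gamma\in(0,1]$ has at most $q$ groups at every item. Users in different groups at $x$ satisfy $|h_u(x)-h_v(x)|\ge\gamma$.

**Objectives.** After round $T$, the learner outputs models $f_u$ and group estimates $\widehat{\mathcal N}_u(\cdot)$. For a fresh uniform user $u$ and a fresh $x\sim\mathcal D$, define
$$
R_T=\mathbb E\sum_{t=1}^T\Big[\max_i h_{u_t}(x_{t,i})-h_{u_t}(x_t)\Big],
$$
$$
E_T=\mathbb E\,|f_u(x)-h_u(x)|,\qquad G_T=\mathbb P\big(\widehat{\mathcal N}_u(x)\ne\mathcal N_u(x)\big).
$$

**Notation.** The regret budget is $\rho T$, with $\rho\in(0,1]$. We put
$$
\kappa=\frac{nB}{T},\qquad m=\frac{\kappa}{\gamma^2},\qquad p=\rho^{1/k},\qquad \lambda=p^{k-1}.
$$
Unmarked integrals and $L^1$ norms are taken over $\mathcal D$. The symbols $\vee,\wedge$ denote maximum and minimum. The letters $c,C$ denote positive universal constants that may change between lines.

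## 4. Proposed Algorithm

An optimal learner faces four challenges.

- **C1:** It needs a ranking of the items that has small regret.
- **C2:** It must cover low-ranked items within the budget.
- **C3:** It must infer the relative groups.
- **C4:** It must pool data over groups that may contain wrong members.

> **Algorithm 1: Tail-Ban.** Input: $T,\rho,\gamma,B,(\mathcal F_u)_{u\in N}$. Each phase has $T_0=\lfloor T/4\rfloor$ rounds.
>
> 1. Run inverse-gap weighting and obtain scores $s_u$.
> 2. Play greedily with respect to $s_u$. Store the slates and compute the tails $Z_u$.
> 3. Play the tail rule and fit the user-learners $g_u$.
> 4. Play the tail rule and fit the meta-learners $f_u$ by (2).
>
> Play any remaining rounds greedily. Output $(f_u)$ and the groups (1).

**Ranking (to C1).** In Phase 1, the forecast $\hat h_u$ of user $u$ is a weighted mean of $\mathcal F_u$. The weight of $f$ is proportional to $\exp(-\frac12\sum(f(x)-r)^2)$, where the sum runs over that user's past data.

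Let $b$ be the arm with the largest forecast, and let $\Delta_i$ be the amount by which the forecast of arm $i$ falls short of it. With $\tau=\sqrt{k/\kappa}$, play each $i\neq b$ with probability $P_i=1/(2k+\tau\Delta_i)$, and play $b$ otherwise. At the end, choose a round of Phase 1 uniformly at random. The scores $(s_u)$ are the forecasts held at the start of that round.

**Tail exploration (to C2).** From now on, each arm carries an independent uniform tag in $[0,1]$. We regard the tag as part of the item, although rewards ignore it. User $u$ ranks items by $s_u$ and breaks ties by the tag.

Let $\widehat V_u(x)$ be the fraction of all $T_0$ slates of Phase 2 whose arms all rank below $x$ for $u$. Define
$$
Z_u=\{x:\widehat V_u(x)\le4\rho\},\qquad
\widehat w_u(x)=\begin{cases}\lambda,&x\in Z_u,\\ k\,\widehat V_u(x)^{1-1/k},&x\notin Z_u.\end{cases}
$$
The *tail rule* plays a uniform arm if the whole slate lies in $Z_{u_t}$. Otherwise it plays the top-ranked arm. The function $\widehat w_u\ge\lambda$ estimates the density of the played item.

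**Group inference (to C3).** Let $g_u$ be a least-squares fit in $\mathcal F_u$ to the Phase 3 data of user $u$. We report groups by the thresholding rule of Meta-Ban:
$$
\widehat{\mathcal N}_u(x)=\{v:|g_v(x)-g_u(x)|\le\gamma/2\}.\tag{1}
$$

**Meta learning (to C4).** For pooling, we partition the users into the bins
$$
S_u(x)=\{v:\lfloor2g_v(x)/\gamma\rfloor=\lfloor2g_u(x)/\gamma\rfloor\}.
$$
We then use a minimum-distance estimator in the style of Yatracos (1985). Its error grows only linearly with the contamination from wrong members. For $f,f'\in\mathcal F_u$, let
$$
\widehat\Gamma_u(f,f')=\frac n{T_0}\sum_{t\in\text{Phase 4}}\frac{\mathbf 1\{u_t\in S_u(x_t)\}}{|S_u(x_t)|\,\widehat w_{u_t}(x_t)}\,\operatorname{sgn}\big(f(x_t)-f'(x_t)\big)\big(f(x_t)-r_t\big),
$$
and choose
$$
f_u\in\arg\min_{f\in\mathcal F_u}\max_{f'\in\mathcal F_u}\widehat\Gamma_u(f,f').\tag{2}
$$

## 5. Theoretical Analysis

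Two quantities describe the trade-off:
$$
I(a)=\int_0^{a\wedge1}(z\vee p)^{1-k}\,dz,\qquad \eta=\min\Big\{1,\ \frac m\lambda,\ m^{1/k}\Big\}.
$$
The function $I(a)$ integrates the inverse sampling density over the least played fraction $a$ of the items. The number $\eta$ is the mass on which an error of size $\gamma$ can go unnoticed.

The function $I$ is nondecreasing and concave, and $I(0)=0$. Hence it is subadditive, and $I(Aa)\le AI(a)$ for $A\ge1$. Also $a\wedge1\le I(a)\le a/\lambda$, and $I(a)=a/\lambda$ for $a\le p$. For $p\le a\le1$,
$$
I(a)=1+\log(a/p)\quad(k=2),\qquad p^{2-k}\le I(a)\le2p^{2-k}\quad(k\ge3).\tag{3}
$$

A *family* is a finite set of instances with Bernoulli rewards that share $\mathcal D$ and $(\mathcal F_u)$. A family *forces* an inequality if every algorithm with $R_T\le\rho T$ on all members satisfies that inequality on some member. The algorithm may know the family.

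**Theorem 5.1 (Lower bounds).** *Let $2\le q\le n$, $\gamma\le1/(16q)$ and $\kappa\le\rho\le1$.*

*(a) Some family forces $E_T\ge c\sqrt{\kappa\,I(q/n)}$.*

*Suppose in addition that $q\ge3$, $k\le T$ and $B\ge C\log T$.*

*(b) Some family forces $E_T\ge c\sqrt{\kappa\,I(q/n+\eta)}$.*

*(c) Some family forces $G_T\ge c\min\{1,n\eta\}$.*

**Theorem 5.2 (Matching upper bounds).** *Let $\sqrt{k\kappa}\le\rho\le1$. On every instance, Tail-Ban satisfies*
$$
R_T\le C\rho T,\qquad E_T\le C\sqrt{\kappa\,I(q/n+\eta)},\qquad G_T\le C\min\{1,n\eta\}.
$$

Dividing $\rho$ by $A\ge1$ multiplies $I$ and $\eta$ by at most $A$. So, under the conditions of Theorem 5.1, the two theorems match up to universal constants for every budget between $C\sqrt{nkBT}$ and $T$.

**Corollary 5.3.** *Fix $n\ge q\ge2$, $k\ge2$, $B\ge1$ and $\gamma\le1/32$. For all sufficiently large $T$, the minimax value of $R_T+TE_T$, in the worst case over classes, is within universal constant factors of*
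$$
\sqrt{nBT\log T}\quad(k=2),\qquad\qquad (nB)^{\frac k{3k-2}}\,T^{\frac{2k-2}{3k-2}}\quad(k\ge3).
$$
*The lower bound holds with at most two groups per item, even when the groups are known.*

**Comparison with Meta-Ban.** Theorem 5.3 and Lemma 6.3 of Ban et al. (2022) assert the rate $\sqrt{nT\log T}$ for both the regret and $T$ times the generalization error. Their lemma compares the model with the noisy reward, which by Jensen's inequality also bounds our error. For $k=2$, Corollary 5.3 shows that no algorithm improves this joint rate, even in its logarithm. For $k\ge3$, no algorithm attains it up to any polylogarithmic factor. With the ten arms of their experiments, the best exponent of $T$ is $9/14$.

**Comparison with regret–inference trade-offs.** For $q=n$ and $k\ge3$, a budget $R$ gives the error $\sqrt{nB/R}\,(R/T)^{1/k}$. As $k$ grows, this tends to the inverse-square-root law found by Simchi-Levi and Wang (2023) and Li et al. (2024). The factor $(R/T)^{1/k}$ is the gain from slates that contain only disliked items.

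**Remark 5.4. When relative groups stop helping.** Let $k\ge3$. If the users form $q$ known, equal, item-independent clusters, they act as $q$ users. Theorem 5.2 then gives error $O(\sqrt{qBp^{2-k}/T})$. With relative groups and $\eta\le q/n$, the optimal error instead has order
$$
\sqrt{\min\{n,\ q/p\}\,Bp^{2-k}/T}.
$$
Thus $q$ relative groups cost as much as $q(T/R)^{1/k}$ fixed clusters. Once $R\le(q/n)^kT$, they improve the worst-case error by at most a constant factor.

**Remark 5.5. The cost of recovering groups.** For budgets $R\ge nB/\gamma^2$ in the matching range, the optimal group error has order
$$
\min\Big\{1,\ \frac{n^2B}{\gamma^2T}\Big(\frac TR\Big)^{1-1/k}\Big\}.
$$
Fix $k$ and $\gamma$. A learner with regret of order $\sqrt{nBT}$ then needs order $nB(n/\delta)^{2k/(k+1)}$ rounds to reach a small group error $\delta$. Lemma 6.4 of Ban et al. (2022) states a time logarithmic in $1/\delta$, which cannot hold together with their regret bound.

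**Remark 5.6. The hard instances are neural.** Our families have finitely many item types. Encode type $i$ as $(e_i,\xi)/\sqrt2$, where $\xi$ is an independent uniform unit vector in dimension $\lceil C\log(kT)\rceil$. Arms then have unit norm, and with probability at least $1-1/T$ all $kT$ arms are pairwise $1/2$-separated. This is the separability condition of Ban et al. (2022). Each $h_u$ is linear and nonnegative on the encoded items, so it is one ReLU neuron. The dimension is large, but the guarantees under discussion are dimension-free.

## 6. Main Proofs

We begin with two constructions. In the first, each item is disliked by a few teams, and only those teams can reveal its value to them.

**Lemma 6.1 (Graded dislike).** *Assume the conditions of Theorem 5.1(a). Let $z=p$, or let $k=2$ and $z\in[p,1]$. For an integer $1\le L\le n$, put*
$$
M=\lceil1/z\rceil,\qquad J=\lfloor\log_2(z/p)\rfloor,\qquad \varepsilon_0=\frac1{32}\sqrt{\frac{LB}{(J+1)\rho T}}.
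$$
*Suppose that (i) $L\le(q-1)M$, or (ii) $q\ge3$ and $\varepsilon_02^{-J}\ge\gamma/2$. Then some family forces $E_T\ge c\sqrt{\kappa I(z)L/n}$. If $q=2$, all its members have the same groups.*

In the second, a rare hidden feature decides which group a user joins on disliked items.

**Lemma 6.2 (Hidden feature).** *Under the conditions of Theorem 5.1(b), some family forces both $E_T\ge c\gamma\eta$ and $G_T\ge c\min\{1,n\eta\}$.*

**Proof of Theorem 5.1.** (a) Let $z_0=(q-1)/n$, so that $I(z_0)\ge I(q/n)/2$. If $k=2$ and $z_0>p$, apply Lemma 6.1(i) with $z=z_0$ and $L=n$. Otherwise apply it with $z=p$ and $L=n\wedge(q-1)M$. Then $L/n\ge1\wedge(z_0/p)$, and by (3),
$$
I(p)L/n\ge I(z_0\wedge p)\ge I(z_0)/2.
$$

(b) By part (a) and subadditivity, it suffices to force $E_T\ge c\sqrt{\kappa I(\eta)}$. Let $C_0=16^8$.

If $m\le C_0\rho$, each of the three terms defining $\eta$ is at least $m/(C_0\lambda)$. Hence $\kappa I(\eta)\le\gamma^2m\eta/\lambda\le C_0\gamma^2\eta^2$, and Lemma 6.2 gives the claim.

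If $m>C_0\rho$, then $\eta\ge p$. Take $L=n$, with $z=p$ for $k\ge3$ and $z=\sqrt{p\eta}$ for $k=2$. By (3), $I(z)\ge I(\eta)/2$. In both cases $J+1\le2^J\le(m/\rho)^{1/4}$, so
$$
\varepsilon_02^{-J}=\frac{\gamma\sqrt{m/\rho}}{32\cdot2^J\sqrt{J+1}}\ge\frac\gamma{32}(m/\rho)^{1/8}\ge\frac\gamma2.
$$
Lemma 6.1(ii) now applies.

(c) This is part of Lemma 6.2. ∎

The next four lemmas analyze the four phases. They assume $\sqrt{k\kappa}\le\rho\le1$ and $T\ge4$, so that $T_0\ge T/8$.

**Lemma 6.3 (Ranking).** *Phase 1 has expected regret at most $CT\sqrt{k\kappa}$. Greedy play with respect to $(s_u)$ has expected regret at most $C\sqrt{k\kappa}$ in a fresh round.*

Let $w_u$ be the density, relative to $\mathcal D$, of the item that the tail rule plays for user $u$.

**Lemma 6.4 (Coverage).** *There is an event $\mathcal E$, determined by Phases 1–2, with $\mathbb P(\mathcal E^c)\le C/T$. On $\mathcal E$, for every user $u$ and every measurable function $a$ with values in $[0,1]$,*
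$$
\mathcal D(Z_u)^k\le16\rho,\qquad w_u\ge\lambda,\qquad \frac14\le\frac{w_u}{\widehat w_u}\le16,\qquad \int\frac a{w_u}\le I\Big(\int a\Big).
$$

Let $A_u=\{x:|g_u(x)-h_u(x)|\ge\gamma/4\}$ and $d_u=|g_u-h_u|\mathbf 1_{A_u}$. Only these large errors can put users with different rewards in one bin.

**Lemma 6.5 (User generalization).** *Given Phases 1–2, on $\mathcal E$,*
$$
\mathbb E\,\mathcal D(A_u)\le C\eta,\qquad \mathbb E\|d_u\|_1\le C\sqrt{\kappa I(\eta)}.
$$

**Lemma 6.6 (Meta generalization).** *Let $\bar a=\frac1n\sum_u\mathcal D(A_u)$. Given Phases 1–3, on $\mathcal E$,*
$$
\frac1n\sum_u\mathbb E\|f_u-h_u\|_1\le C\Big(\sqrt{\kappa I(2q/n+\bar a)}+\frac\kappa\lambda+\frac1n\sum_u\|d_u\|_1\Big).
$$

**Proof of Theorem 5.2.** We have $\rho T\ge1$, $\kappa I(q/n)\ge1/T$ and $\eta\ge1/T$. So the constants absorb the case $T<4$ and the event $\mathcal E^c$.

On $\mathcal E$, the tail rule departs from greedy play with probability at most $16\rho$ per round. Together with Lemma 6.3, this bounds $R_T$.

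If $x\notin\bigcup_vA_v$, the gap makes (1) correct for every user. A union bound and Lemma 6.5 therefore bound $G_T$.

For $E_T$, average Lemma 6.6 over Phase 3, using Lemma 6.5 and the concavity of $\sqrt I$. It remains to absorb $\kappa/\lambda$. Since $\kappa\le\rho\wedge m$, we have $\kappa/\lambda\le\eta\wedge p$. Hence $\kappa I(\eta)\ge\kappa I(\kappa/\lambda)=\kappa^2/\lambda^2$. ∎

**Proof of Corollary 5.3.** Take $\rho=\sqrt{\kappa\log T}$ if $k=2$, and $\rho=\kappa^{k/(3k-2)}$ otherwise. For large $T$, we have $\sqrt{k\kappa}\le\rho\le1$ and $p\le2/n$. By (3), both $\kappa I(2/n)$ and $\kappa I(1)$ then lie in $[c\rho^2,C\rho^2]$.

Theorem 5.2 gives $R_T+TE_T\le C\rho T$. Conversely, take the family of Theorem 5.1(a) with $q=2$. Every algorithm has $R_T>\rho T$ or $TE_T\ge c\rho T$ on some member. All members have the same groups, so revealing the groups gives no information. ∎

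## 7. Conclusion

We determined the optimal generalization error and group error in NCFB under a regret budget. Small regret leaves disliked items under-sampled, and item-dependent groups repair this only when the budget exceeds a threshold. Our upper bounds are statistical, since Tail-Ban enumerates the reward classes. They also assume a common item distribution. We have not determined the frontier for budgets below $\sqrt{nkBT}$, or its gap-dependent part when $q=2$ or $B$ is below order $\log T$.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Y. Ban, Y. Qi, T. Wei and J. He. Neural collaborative filtering bandits via meta learning. arXiv:2201.13395, 2022.
- Y. Ban, Y. Qi, T. Wei, L. Liu and J. He. Meta clustering of neural bandits. KDD, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
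- C. Duan, W. Ma, J. Jiang and D. Xia. Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv:2411.06329, 2024.
- A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. AISTATS, 2017.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.
- C. Gentile, S. Li and G. Zappella. Online clustering of bandits. ICML, 2014.
- C. Gentile, S. Li, P. Kar, A. Karatzoglou, E. Etrue and G. Zappella. On context-dependent clustering of bandits. ICML, 2017.
- J. Li, K. Shi and D. Simchi-Levi. Privacy preserving adaptive experiment design. arXiv:2401.08224, 2024.
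- Y. Ma, F. Jiang, Z. Zhao and Y. Yu. Black-box test-time personalization: Optimality and collaboration. arXiv:2611.40278, 2026.
- *Optimal regret-inference tradeoffs in bandits: A geometric characterization.* arXiv:2612.06557, 2026.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. AISTATS, 2023.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- D. Zhou, L. Li and Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## Appendix A. Analysis of the Hard Families

We use two standard bounds on the Bernoulli divergence:
$$
a\log(1/b)-\log2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.
$$
The history includes the learner's random seed.

### A.1 Proof of Lemma 6.1

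**Construction.** An item is a triple $(y,j,\phi)$ with independent coordinates. The region $y$ is uniform on $[M]$ and the cell $j$ is uniform on $[B]$. The level $\phi$ takes the values $2^{-i}$ for $0\le i\le J$, with $\mathbb P(\phi\ge2^{-i})=2^{i-J}$.

Form $L$ teams of $\lfloor n/L\rfloor$ users each. The teams contain at least half of the users, and all other users have $h_u\equiv7/8$. Assign each team $a$ a region $y_a$, as evenly as possible. For $\sigma\in\{\pm1\}^{L\times B}$ and a user $u$ in team $a$, set
$$
h_u^\sigma(y,j,\phi)=\begin{cases}7/8,&y\ne y_a,\\ 5/8-o_a-\phi\,(1/4+\varepsilon\sigma_{a,j}),&y=y_a.\end{cases}
$$
The offsets $o_a$ and the amplitude $\varepsilon$ depend on the case.

- In case (i), teams sharing a region receive distinct offsets in $\{0,2\gamma,\dots,2(q-2)\gamma\}$. We choose $\varepsilon\in(\varepsilon_0/2,\varepsilon_0]$ with $\log_2(\varepsilon/\gamma)\in\mathbb Z$.
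- In case (ii), $o_a=0$ and $\varepsilon=\varepsilon_0$.

Each user has $2^B$ possible functions. Since $\varepsilon\le1/32$ and $o_a\le1/8$, the second line lies in $[7/32,5/8]$. It is therefore at least $1/4$ below the first.

In case (i), an item has at most $q$ values. Two teams in its region differ by $2\gamma i+\varepsilon\phi s$, with an integer $i\ne0$ and $s\in\{0,\pm2\}$. If $\varepsilon\phi\ge\gamma/2$, this difference is a multiple of $\gamma$. Otherwise its absolute value exceeds $\gamma$. In case (ii), there are at most three values, and the two low values differ by $2\varepsilon\phi\ge\gamma$.

So every $\sigma$ gives a valid instance. If $q=2$, each region has at most one team, and the groups do not depend on $\sigma$.

**Regret limits information.** For $u$ in team $a$, let $\psi_u=\phi\,\mathbf 1\{y=y_a\}$. For other users, let $\psi_u=0$. Write $\psi=\psi_{u_t}$, and let $\mathrm{reg}_t$ be the regret of round $t$. We claim that
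$$
\psi(x_t)^2\le\min_i\psi(x_{t,i})^2+13\,\mathrm{reg}_t.\tag{4}
$$
This is clear if $x_t$ attains the minimum, so suppose it does not. If the minimum is zero, then $\mathrm{reg}_t\ge1/4$. If it is positive, some arm has level at most $\psi(x_t)/2$. In that case
$$
\mathrm{reg}_t\ge\Big(\frac7{32}-\frac9{64}\Big)\psi(x_t)\ge\frac{\psi(x_t)^2}{13}.
$$
This proves (4).

Our choices give $1/M\in[z/2,z]$ and $2^{-J}\in[p/z,2p/z]$. So for a team member,
$$
\bar\psi:=\int\psi_u=\frac{2^{-J}(1+J/2)}M\ge\frac{p(J+1)}4,
$$
$$
\mathbb E\min_i\psi_u(x_{t,i})^2\le M^{-k}\sum_{i=0}^J4^{-i}\,2^{k(i-J)}\le M^{-k}(J+1)4^{-J}\le4(J+1)\rho.
$$
The last step uses $M^{-k}\le\rho$ when $z=p$, and $M^{-2}4^{-J}\le4p^2$ when $k=2$. Summing (4) gives, for every $\sigma$,
$$
\mathbb E_\sigma\sum_t\psi_{u_t}(x_t)^2\le17(J+1)\rho T.
$$

**Assouad's argument.** Flipping $\sigma_{a,j}$ affects only plays by team $a$ in region $y_a$ and cell $j$. Each such play contributes at most $24\varepsilon^2\psi_{u_t}(x_t)^2$ to the divergence between the laws of the history. By the chain rule, the $LB$ divergences from $\sigma$ to its neighbors sum to at most
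$$
408\,\varepsilon^2(J+1)\rho T\le LB/2.
$$
By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}$ between neighbors is at most $1/2$ on average.

On the affected items, the two reward functions of a member of team $a$ are at $L^1$ distance $2\varepsilon\bar\psi/B$. The two expected errors on those items therefore sum to at least $(2\varepsilon\bar\psi/B)(1-\mathrm{TV})$. Now sum over cells, and average over $\sigma$ and users. The mean of $E_T$ over the family is at least
$$
\frac{\varepsilon\bar\psi}4\ge\frac1{1024}\sqrt{\kappa\,\frac Ln\,(J+1)\,p^{2-k}}.
$$
Finally, $I(z)\le2(J+1)p^{2-k}$ by (3). ∎

### A.2 Proof of Lemma 6.2

**Construction.** Put
$$
\rho'=1\wedge(\rho\vee m),\qquad M=\lceil(\rho')^{-1/k}\rceil,\qquad \beta=\frac{1\wedge(m/\rho')}{2000}.
$$
Checking the cases $m\le\rho$ and $m>\rho$ separately gives
$$
\beta/M\ge\eta/4000,\qquad \beta\rho'\le m/2000,\qquad \beta\ge1/(2000T).\tag{5}
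$$

Call $n'=\lfloor n/2\rfloor\ge n/3$ of the users *active*. The others are *anchors* and have $h_u\equiv1/4$. Assign each active user $v$ a region $y_v\in[M]$, as evenly as possible.

An item consists of a uniform region $y$ and independent Bernoulli$(\beta)$ bits $\omega_{v,j}$, one for each active $v$ and each $j\in[2^B]$. User $v$ has a hidden index $j_v$, and
$$
h_v(y,\omega)=\begin{cases}7/8,&y\ne y_v,\\ 1/4+\gamma\,\omega_{v,j_v},&y=y_v.\end{cases}
$$
There are at most three groups, and the gap holds. We draw the indices independently and uniformly, and bound the average errors under this prior.

A *low play* is a round in which an active user is given an item from that user's region. A low play has regret at least $1/2$ unless the whole slate lies in the region. The expected number of low plays is thus at most $TM^{-k}+2\rho T\le3\rho'T$.

**Few plays are informative.** The learner sees the bits and can aim at likely indices, so we track the likely indices separately. The likelihood factorizes over users. Hence the posterior after round $t$ is a product of distributions $\pi_t^v$.

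Let $\Lambda_t^v$ list the $\ell=\lceil\beta^{-1}\log(kT)\rceil$ most likely indices, with ties broken by a fixed rule. Every unlisted index has mass at most $1/\ell$. By (5), $k\le T$ and $B\ge C\log T$, we have
$$
\ell\ge4,\qquad B\ge12,\qquad (T+1)\ell\,2^{-B}\le e^{-B/2}.
$$

Call a low play by $v$ in round $t$ *informative* if $j_v\notin\Lambda^v_{t-1}$ and the played item has $\omega_{v,j_v}=1$. Given the past, the user, the slate and the action, a low play is informative with probability
$$
Y=\sum_{j\notin\Lambda^v_{t-1}}\pi_{t-1}^v(j)\,\omega_{v,j},
$$
evaluated at the played item.

For a fresh item, the inequality $e^s\le1+(e-1)s$ on $[0,1]$ gives $\mathbb Ee^{\ell Y}\le e^{(e-1)\beta\ell}$. So the probability that some arm of the slate has $Y>3\beta$ is at most $ke^{-\beta\ell}\le1/T$. If $K_v$ counts the informative plays of $v$, it follows that
$$
\sum_v\mathbb EK_v\le9\beta\rho'T+1.\tag{6}
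$$

**The true index is seldom listed.** Say that $v$ is *exposed* at the first $t\in\{0,\dots,T\}$ with $j_v\in\Lambda_t^v$. We compare the true joint law $\mathbb P$ of indices and history with two other laws.

- Under $\mathbb P'_v$, low plays of $v$ have mean $1/4$ in all rounds after exposure.
- Under $\mathbb P^0_v$, low plays of $v$ have mean $1/4$ in all rounds.

The lists are the same functions of the history under all three laws.

The laws $\mathbb P$ and $\mathbb P'_v$ agree up to and including exposure, so they give exposure the same probability. The conditional reward laws under $\mathbb P'_v$ and $\mathbb P_v^0$ differ only on informative plays up to exposure. The chain rule therefore gives
$$
\mathrm{KL}(\mathbb P'_v\,\|\,\mathbb P_v^0)\le6\gamma^2\,\mathbb EK_v.
$$
Under $\mathbb P^0_v$, the index $j_v$ is independent of the history. Exposure then has probability at most $(T+1)\ell2^{-B}\le e^{-B/2}$. By data processing,
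$$
\mathbb P(v\text{ is exposed})\le\frac2B\big(6\gamma^2\,\mathbb EK_v+\log2\big).
$$
By (5) and (6), the average of $6\gamma^2\mathbb EK_v$ over active users is at most $0.081B+1$. Hence the average probability of exposure is at most $1/2$.

**Generalization error.** Fix the final history. For a fresh item, let $\bar\omega_v=\sum_j\pi_T^v(j)\omega_{v,j}$. The Bayes error for guessing $\omega_{v,j_v}$ is $e_v=\bar\omega_v\wedge(1-\bar\omega_v)$. Its mean $\bar e_v$ over the bits satisfies
$$
\beta\ge\bar e_v\ge\int\bar\omega_v(1-\bar\omega_v)=\beta(1-\beta)\Big(1-\sum_j\pi_T^v(j)^2\Big).
$$
We have $\sum_j\pi_T^v(j)^2\le\pi_T^v(\Lambda_T^v)+1/\ell$. Also $\mathbb E\,\pi_T^v(\Lambda_T^v)=\mathbb P(j_v\in\Lambda_T^v)$, which is at most the probability of exposure. Therefore
$$
\sum_v\mathbb E\,\bar e_v\ge n'\beta/8.
$$
On region $y_v$, any prediction of $h_v$ has posterior absolute error at least $\gamma e_v$. By (5), the average of $E_T$ is at least $\gamma n'\beta/(8nM)\ge c\gamma\eta$.

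**Group error.** At an item of region $y$, the group of an anchor determines $\omega_{v,j_v}$ for every active $v$ with $y_v=y$. Since the posterior is a product, any guess of this group is correct with probability at most $\prod_{v:y_v=y}(1-e_v)$.

Different users have independent bits. Averaging the product over the bits thus gives
$$
\prod_{v:y_v=y}(1-\bar e_v)\le\frac1{1+W_y},\qquad\text{where } W_y=\sum_{v:y_v=y}\bar e_v\le1+\frac{n\beta}M.
$$
At least half of the users are anchors. So the average of $G_T$ is at least
$$
\frac1{2M}\sum_y\mathbb E\frac{W_y}{1+W_y}\ge\frac{n'\beta/(16M)}{2+n\beta/M}\ge c\min\{1,n\eta\}.\qquad∎
$$

## Appendix B. Analysis of the Selection Rules

### B.1 Proof of Lemma 6.3

The square loss on $[0,1]$ is $\frac12$-exp-concave. The cumulative square loss of our forecaster therefore exceeds that of any $f\in\mathcal F_u$ by at most $2\log|\mathcal F_u|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

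In round $t$, let $h_i=h_{u_t}(x_{t,i})$, $e_i=|\hat h_{u_t}(x_{t,i})-h_i|$ and $Q_t=\sum_iP_ie_i^2$. Comparing with $f=h_u$ and taking expectations gives $\mathbb E\sum_tQ_t\le2nB$.

We have $P_b\ge1/2$, and $e_i\le\tau P_ie_i^2+1/(4\tau P_i)$ for every $i$. If an arm $i^*\ne b$ is optimal, then
$$
h_{i^*}-h_b\le e_{i^*}+e_b-\Delta_{i^*}\le\tau Q_t+\frac{2k+\tau\Delta_{i^*}}{4\tau}+\frac1{2\tau}-\Delta_{i^*}\le\tau Q_t+\frac k\tau.
$$
Randomization adds at most
$$
\sum_iP_i(h_b-h_i)\le e_b+\sum_iP_ie_i+\sum_iP_i\Delta_i\le2\tau Q_t+\frac{2k}\tau.
$$
With $\tau=\sqrt{k/\kappa}$, the expected sum of each bound over Phase 1 is at most $CT\sqrt{k\kappa}$.

We break ties for $b$ uniformly, which agrees in law with using tags. The user and slate of a round are independent of the forecasts held at its start. So the expected regret of greedy play with $(s_u)$ is the average of the $T_0$ greedy regrets bounded above. ∎

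### B.2 Proof of Lemma 6.4

Condition on Phase 1. Let $U_u(x)$ be the $\mathcal D$-mass of the items that $u$ ranks below $x$. Because of the tags, $U_u$ is uniform on $[0,1]$. The largest value of $U_u^k$ in a slate is then also uniform. Thus $\widehat V_u=\widehat F_u(U_u^k)$ almost everywhere, where $\widehat F_u$ is the empirical distribution function of $T_0$ independent uniform variables.

Let $\mathcal E$ be the event that $v/2\le\widehat F_u(v)\le2v$ for all $u$ and all $v\in\{2^i\rho\wedge1:i\ge0\}$. Since $n\le T$ and $\rho\ge T^{-1/2}$, Chernoff's bound gives
$$
\mathbb P(\mathcal E^c)\le2n(2+\log_2T)e^{-\rho T_0/8}\le C/T.
$$
On $\mathcal E$, monotonicity gives $v/4\le\widehat F_u(v)\le4v$ for all $v\in[\rho,1]$. Up to a null set, therefore, $Z_u=\{U_u<z_u\}$ with $\rho\le z_u^k\le16\rho$.

An item outside $Z_u$ is played exactly when the other $k-1$ arms rank below it. An item in $Z_u$ is played with probability $1/k$ if the other arms are in $Z_u$, and is never played otherwise. Hence
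$$
w_u=z_u^{k-1}\ \text{ on }Z_u,\qquad w_u=kU_u^{k-1}\ \text{ off }Z_u.
$$
The ratio $w_u/\widehat w_u$ lies in $[1,16]$ on $Z_u$ and in $[1/4,4]$ off $Z_u$. Also $w_u\ge(U_u\vee p)^{k-1}\ge\lambda$.

Finally, $(U_u\vee p)^{1-k}$ is nonincreasing in $U_u$. Among $[0,1]$-valued functions $a$ with $\int a=\alpha$, the integral $\int a\,(U_u\vee p)^{1-k}$ is thus largest for $a=\mathbf 1\{U_u\le\alpha\}$. There it equals $I(\alpha)$. ∎

## Appendix C. Analysis of the User-Learners and Meta-Learners

### C.1 Proof of Lemma 6.5

Given Phases 1–2, the rounds of Phase 3 are i.i.d. For $f\in\mathcal F_u$, put
$$
Y_t(f)=\mathbf 1\{u_t=u\}\big[(f(x_t)-r_t)^2-(h_u(x_t)-r_t)^2\big],\qquad X(f)=\int(f-h_u)^2w_u.
$$
Then $|Y_t|\le1$, $\mathbb EY_t=X(f)/n$ and $\mathbb EY_t^2\le4X(f)/n$. The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives $\mathbb Ee^{-Y_t/8}\le e^{-X(f)/(16n)}$. Therefore
$$
\mathbb E\sum_{f\in\mathcal F_u}\exp\Big(\frac{T_0X(f)}{16n}-\frac18\sum_tY_t(f)\Big)\le2^B.
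$$
The least-squares fit has $\sum_tY_t(g_u)\le0$. By Jensen's inequality, $X:=X(g_u)$ satisfies $\mathbb EX\le C\kappa$.

Let $a=\mathcal D(A_u)$. Markov's inequality gives $\int_{A_u}w_u\le16X/\gamma^2$. This integral is at least $\lambda a$. It is also at least $a^k$, because a slate contained in $A_u$ forces a play in $A_u$. Hence
$$
a\le\min\Big\{1,\ \frac{16X}{\gamma^2\lambda},\ \Big(\frac{16X}{\gamma^2}\Big)^{1/k}\Big\}.
$$
The right side is concave in $X$, so $\mathbb Ea\le C\eta$.

By Cauchy–Schwarz and Lemma 6.4, $\|d_u\|_1\le\sqrt{X\,I(a)}$. Thus
$$
\mathbb E\|d_u\|_1\le\sqrt{\mathbb EX\cdot I(\mathbb Ea)}\le C\sqrt{\kappa I(\eta)}.\qquad∎
$$

### C.2 Proof of Lemma 6.6

**Bins.** Fix $x$, and call $v$ *accurate* if $x\notin A_v$. Accurate users with the same true value occupy at most two bins. So the number of nonempty bins satisfies
$$
\sum_v\frac1{|S_v(x)|}\le2q+\sum_v\mathbf 1_{A_v}(x).\tag{7}
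$$
Users $u,v$ in one bin satisfy $|h_u-h_v|<|g_u-h_u|+|g_v-h_v|+\gamma/2$ at $x$. If both are accurate, the gap forces $h_u(x)=h_v(x)$. Otherwise the right side is at most four times the larger error. In both cases $|h_u-h_v|\le4(d_u+d_v)$. Since the bins partition the users,
$$
b_u:=\int\frac1{|S_u|}\sum_{v\in S_u}|h_u-h_v|\qquad\text{satisfies}\qquad\sum_ub_u\le8\sum_u\|d_u\|_1.\tag{8}
$$

**Bias.** Given Phases 1–3, the mean of $\widehat\Gamma_u(f,f')$ is
$$
\Gamma_u(f,f')=\int\frac{\operatorname{sgn}(f-f')}{|S_u|}\sum_{v\in S_u}\frac{w_v}{\widehat w_v}(f-h_v).
$$
By Lemma 6.4,
$$
\Gamma_u(f,h_u)\ge\tfrac14\|f-h_u\|_1-16b_u,\qquad \Gamma_u(h_u,f')\le16b_u.
$$
Let $\zeta_u=\max_{f,f'}|\widehat\Gamma_u(f,f')-\Gamma_u(f,f')|$. The definition (2) gives $\widehat\Gamma_u(f_u,h_u)\le\max_{f'}\widehat\Gamma_u(h_u,f')$. Consequently,
$$
\|f_u-h_u\|_1\le128\,b_u+8\,\zeta_u.\tag{9}
$$

**Fluctuation.** We use the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10). Consider $K$ averages, each of $T_0$ i.i.d. variables with absolute value at most $H$ and second moment at most $V$. The expected largest deviation from the mean is at most
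$$
C\Big(\sqrt{V\log(2K)/T_0}+H\log(2K)/T_0\Big).
$$
Here $K\le4^B$ and $H=n/\lambda$. By Lemma 6.4, we may take $V=256\,n\,\nu_u$, where
$$
\nu_u=\int\frac1{|S_u|^2}\sum_{v\in S_u}\frac1{w_v}.
$$
Thus $\mathbb E\zeta_u\le C(\sqrt{\kappa\nu_u}+\kappa/\lambda)$.

Using in turn the partition property, Lemma 6.4, and the concavity of $I$ with (7), we obtain
$$
\frac1n\sum_u\nu_u=\frac1n\sum_v\int\frac1{|S_v|\,w_v}\le\frac1n\sum_vI\Big(\int\frac1{|S_v|}\Big)\le I\Big(\frac{2q}n+\bar a\Big).
$$
Averaging (9) over users and applying (8) and Jensen's inequality completes the proof. ∎
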